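\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\title{Holographic functions and softmax attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\law}{\operatorname{law}}
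\newcommand{\cube}{\{0,1\}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}

\begin{document}

\begin{abstract}
Szegedy calls a function $f:\cube^n\to[0,1]$ holographic if its value can be estimated from $k$ independently sampled coordinates, and he shows that this is qualitatively the same as approximability by a bounded neural network. An exponential loss in that equivalence is unavoidable. We ask whether some other architecture captures holography with polynomial loss, and we prove that a single softmax attention head does. For fixed accuracy and in every dimension, a function recoverable from $k$ samples is uniformly close to a head of weight $k^{3/2}\log^{O(1)}k$, and a head of weight $K$ is recoverable from $O(K^2)$ samples. The second bound is optimal, and the exponent $3/2$ in the first cannot be lowered below $4/3$. For functions recoverable from $k$ noisy samples, the worst-case weight is exactly of order $k$. The proofs use two coupled replicas of the input in place of hypergraph regularity.
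\end{abstract}

\maketitle

\section{Introduction}

Following Szegedy \cite{Sz}, we use the name fuzzy Boolean function for a map
\[
        f:\cube^n\longrightarrow[0,1].
\]
Such a function is holographic if a few random coordinates of $x$, together with their locations, usually suffice to estimate $f(x)$. The main theorem of \cite{Sz} identifies the holographic functions with those close to a bounded polynomial in boundedly many linear forms, and also with those close to a network of boundedly many Lipschitz neurons with bounded weights. All bounds are independent of $n$.

Starting from $k$ samples, that proof produces a representation whose complexity is doubly exponential in $k$. One of the two exponentials cannot be removed (Example~\ref{ex:non}). These models therefore do not describe the functions that can be recovered from, say, $(\log n)^{O(1)}$ samples. This leads to the question of the present paper.

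\begin{quote}
\itshape
Is there a neural architecture whose complexity agrees with the number of samples up to a polynomial, uniformly in the dimension?
\end{quote}

Apart from \cite{Sz}, the closest earlier work is in property testing. Blais and Yoshida \cite{BY} showed that a property testable from $k$ uniform samples is essentially determined by the densities of the input on the parts of a partition, with a number of parts doubly exponential in $k$. Dwork and Tankala \cite{DT} gave two descriptions that remain meaningful for large $k$. The first is a normal form for the tester: it takes $O(k)$ samples and counts the consistent members of two lists of $2^{O(k)}$ inputs. This is a rule applied to the sample, rather than a formula in the input. The second uses regularity templates and has polynomial bounds, but these involve the circuit size of the tester, which is not bounded in terms of $k$.

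We answer the question with one {\bf softmax attention head} \cite{Vaswani}, whose keys and values are fixed and whose query is the input, as in the Hopfield layers of \cite{Ramsauer}. Single heads are known to be universal approximators in each fixed dimension \cite{LHSL}. Our concern is which functions they approximate when their weight is bounded and the dimension is not.

We first recall the sampling property and add a noisy version of it.

\begin{definition}[Holographic functions]
A function $f:\cube^n\to[0,1]$ is \emph{$(k,\eps)$-holographic} if there are probability measures $\mu_1,\ldots,\mu_k$ on $[n]$ and test functions $f_s:\cube^k\to[0,1]$, $s\in[n]^k$, such that
\[
        \Pp\bigl(\abs{f(x)-f_S(x_{S_1},\ldots,x_{S_k})}\leq\eps\bigr)\geq1-\eps
        \qquad\text{for all }x\in\cube^n,
\]
where $S$ has law $\mu_1\times\cdots\times\mu_k$. It is \emph{$\eta$-noisy $(k,\eps)$-holographic} if the same can be achieved with $\mu_1=\cdots=\mu_k$ when each of the $k$ bits is flipped, independently with probability $\eta$, before the test function sees it.
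\end{definition}

For $\eta=0$ the second notion is the identically sampled holography of \cite{Sz}. Next we describe the architecture.

\begin{definition}[Attention heads]
An \emph{attention head} on $\cube^n$ is a function
\[
        h(x)=\frac{\sum_a v_a\,e^{L_a(x)}}{\sum_a e^{L_a(x)}},
        \qquad
        L_a(x)=c_a+\sum_{j=1}^n w_{aj}x_j,
\]
where $a$ runs over a nonempty finite set. The real affine forms $L_a$ are the \emph{keys}, and the numbers $v_a\in[0,1]$ are the \emph{values}. The \emph{weight} of the head is
\[
        \sum_{j=1}^n W_j,\qquad W_j=\max_a\abs{w_{aj}}.
\]
\end{definition}

\begin{remark}
The weight is at most $K$ exactly when a single probability measure $\mu$ on $[n]$ satisfies $\abs{w_{aj}}\leq K\mu(j)$ for all $a$ and $j$. This measure will play the role of the sampling measure. We place no restriction on the biases $c_a$ or on the number of keys. Proposition~\ref{prop:keys} shows that $e^{O(K)}$ keys suffice at any fixed accuracy.
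\end{remark}

\begin{definition}[Attention property]
A function $f:\cube^n\to[0,1]$ has the \emph{$(K,\eps)$-attention property} if $\norm{f-h}_\infty\leq\eps$ for some attention head $h$ of weight at most $K$.
\end{definition}

\begin{theorem}[Main theorem]\label{thm:main}
The holographic property and the attention property are polynomially equivalent. More precisely, there is an absolute constant $C$ such that the following hold for all $n,k\in\N$, $K\geq1$ and $\eps\in(0,1/4]$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Every $(k,\eps)$-holographic function has the $(K_1,2\eps)$-attention property, where
\[
        K_1=C\eps^{-2}k^{3/2}\log^6(k/\eps).
\]
\item For $\eta\in(0,1/4]$, every $\eta$-noisy $(k,\eps)$-holographic function has the $(K_2,2\eps)$-attention property, where
\[
        K_2=C\eta^{-1}k\log(1/\eps).
\]
\item For $\eta\in[0,1/4]$, every function with the $(K,\eps)$-attention property is $\eta$-noisy $(K_3,2\eps)$-holographic, where
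\[
        K_3=\lceil C\eps^{-2}K^2\log(1/\eps)\rceil.
\]
\end{enumerate}
\end{theorem}

The exponents of $k$ in (b) and of $K$ in (c) are optimal. The linear bound in (b) fails without noise.

\begin{theorem}[Lower bounds]\label{thm:lower}
For every $\eps\in(0,1/8]$ there is $c>0$ such that, for all sufficiently large $k$ and $K$,
\begin{enumerate}[label=\textup{(\alph*)}]
\item some $(k,\eps)$-holographic function does not have the $(ck^{4/3},1/3)$-attention property;
\item some $\frac14$-noisy $(k,\eps)$-holographic function does not have the $(ck,1/3)$-attention property;
\item some attention head of weight $K$ is not $(\lfloor cK^2\rfloor,1/4)$-holographic.
\end{enumerate}
\end{theorem}

Thus the best exponent in Theorem~\ref{thm:main}(a) lies between $4/3$ and $3/2$. We do not determine it.

Parts (a), (b) and (c) of Theorem~\ref{thm:main} are Propositions~\ref{prop:holo-att}, \ref{prop:noisy-att} and \ref{prop:att-holo}. The three parts of Theorem~\ref{thm:lower} come from Proposition~\ref{prop:lines}, Proposition~\ref{prop:fourier} and Example~\ref{ex:sigmoid}. The central step is Lemma~\ref{lem:replica}, which says that two random inputs coupled by an exponential kernel nearly agree on every function that can be estimated from noisy samples.

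\begin{remark}
Parts (a) and (c) of Theorem~\ref{thm:main} have a consequence that does not mention networks. For fixed $\eps\leq1/8$, every $(k,\eps)$-holographic function is $\frac14$-noisy $(k',4\eps)$-holographic with $k'=O(k^3\log^{12}(2k))$. The original test may be useless in the presence of noise, since it can depend on every one of its bits.
\end{remark}

Logarithms are natural, and implied constants are absolute unless a parameter is declared fixed.

\section{Elementary examples}

\begin{example}[One sigmoid neuron]\label{ex:sigmoid}
Take the key $K(\frac1n\sum_jx_j-\frac12)$ with value $1$ and the key $0$ with value $0$. This head $h$ has weight $K$. Let $K$ be large, let $n$ be much larger, and let the bits of $x$ be independent with common mean $\frac12\pm\frac2K$. With probability close to $1$ we have $h(x)>0.8$ for the upper sign and $h(x)<0.2$ for the lower sign. A $(k,1/4)$-holographic test therefore recovers the sign with probability at least $2/3$. Given the locations, it sees at most $k$ independent bits, and the relative entropy between their two possible laws is $O(k/K^2)$. Pinsker's inequality gives $k=\Omega(K^2)$, which proves Theorem~\ref{thm:lower}(c).
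\end{example}

\begin{example}[The largest Fourier coefficient]\label{ex:fourier}
Let $n=2^d$, index the coordinates by $\F_2^d$, and put
\[
        f(x)=\max_{\xi\in\F_2^d}\Bigl|\frac1n\sum_{j\in\F_2^d}(-1)^{x_j+\xi\cdot j}\Bigr|.
\]
If $S$ is uniform and $b$ is a $\frac14$-noisy copy of $x_S$, then $2(-1)^{b+\xi\cdot S}$ is an unbiased estimate of the coefficient at $\xi$. Hoeffding's inequality and a union bound over $\xi$ show that $f$ is $\frac14$-noisy $(k,\eps)$-holographic with $k=O(\eps^{-2}(d+\log(1/\eps)))$.
\end{example}

\begin{example}[Bounded networks lose an exponential]\label{ex:non}
Let $M=2^d$ and $\Gamma=\{-1,1\}^M\times[R]$, with the uniform measure. For $a\in[M]$ define $\rho_a:\Gamma\to\{-1,1\}$ by $\rho_a(\sigma,i)=\sigma_a$. The input consists of $d$ bits encoding an address $a$ and a string $z\in\cube^\Gamma$. Put
\[
        f(a,z)=\tfrac12+\E_\Gamma[\rho_az].
\]
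Reading the address and then sampling $z$ shows that $f$ is $(k,\eps)$-holographic with $k=d+O(\eps^{-2}\log(1/\eps))$.

Let $F$ be a polynomial representation or a bounded Lipschitz network of complexity $K$ in the sense of \cite{Sz}. We need only one feature of these models. There are at most $K$ linear forms in $z$, each of $\ell^1$-norm at most $K$, such that every $F(a,\cdot)$ is a Lipschitz function of these forms, with a constant depending only on $K$. We claim that $\norm{f-F}_\infty>1/10$ if $K\leq cM$, where $c$ is a small absolute constant, $d$ is large, and $R$ is large in terms of $d$. The argument is a standard count of sign patterns, as in \cite{AFR}.

Let $\Gamma_0$ be the set of coordinates at which some form has a coefficient exceeding $R^{-1/2}$ in absolute value. Then $\abs{\Gamma_0}\leq K^2\sqrt R$. Set all coefficients on $\Gamma_0$ to zero, and let $E\subseteq\R^\Gamma$ be the span of the resulting coefficient vectors.

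Suppose that each $\rho_a$ is within $L^1$-distance $1/4$ of some $u_a\in E$. By Markov's inequality, for at least a quarter of the points $(\sigma,i)$ the sign vector of $(u_a(\sigma,i))_a$ differs from $\sigma$ in at most $M/3$ places. Since $\dim E\leq K$, at most $(eM/K)^K$ sign vectors occur. Each is that close to at most an $e^{-M/18}$ fraction of $\{-1,1\}^M$, a contradiction.

By the Hahn--Banach theorem there are therefore an address $a$ and a function $\phi:\Gamma\to[-1,1]$, orthogonal to $E$, with $\E_\Gamma[\rho_a\phi]\geq1/4$. Let $z^\pm$ vanish on $\Gamma_0$ and have independent bits with means $(1\pm\phi)/2$ elsewhere. Each form has the same mean at $z^+$ and at $z^-$, and variance at most $KR^{-1/2}$. As $R\to\infty$, with probability tending to $1$ we have $F(a,z^+)-F(a,z^-)=o(1)$ and $f(a,z^+)-f(a,z^-)\geq1/4-o(1)$. The claim follows.
\end{example}

\section{From noisy holography to attention}

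It is convenient to let the number of samples be a Poisson variable. Fix a probability measure $\mu$ on $[n]$. Put $\Omega=[n]\times\cube$, and write $\mu(z)=\mu(j)$ for $z=(j,b)\in\Omega$. Define
\[
        p^\eta_x(j,b)=\eta+(1-2\eta)\1_{x_j=b},
        \qquad
        d_\mu(x,x')=\mu\{j:x_j\neq x'_j\}.
\]
One $\eta$-noisy observation of $x$ equals $z$ with probability $\mu(z)p_x^\eta(z)$.

For $\lambda:\Omega\to[0,\infty)$, let $\Poi(\lambda)$ be the law of the random multiset in which the multiplicities of the points $z\in\Omega$ are independent Poisson variables with means $\mu(z)\lambda(z)$. An \emph{$\eta$-noisy sample of $x$ of rate $r$} is a multiset with law $\Poi(rp_x^\eta)$. Listed in random order, it consists of a Poisson number, with mean $r$, of independent $\eta$-noisy observations.

Keeping each point $z$ independently with probability $\theta(z)$ turns $\Poi(\lambda)$ into $\Poi(\theta\lambda)$. Adding independent Poisson multisets adds their intensities. An \emph{estimator} is a possibly randomized map from multisets to $[0,1]$.

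\begin{lemma}[Poissonizing the tests]\label{lem:poisson}
Let $\eps\in(0,1/4]$. In each of the following cases there are a measure $\mu$, a rate $r\geq1$ and an estimator $g$ such that
\[
        \E\bigl(g(N)-f(x)\bigr)^2\leq(1.01\eps)^2\qquad\text{for all }x\in\cube^n.
\]
\begin{enumerate}[label=\textup{(\roman*)}]
\item The function $f$ is $\eta$-noisy $(k,\eps)$-holographic, $r=O(k\log(1/\eps))$ and $N\sim\Poi(rp_x^\eta)$.
\item The function $f$ is $(k,\eps)$-holographic, $r=O(k\log(k/\eps))$ and $N\sim\Poi(rp_x^\tau)$, where $\tau=\eps^2/(100r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose an odd $m=O(\log(1/\eps))$ with $e^{-m/8}\leq\eps^2/200$. By Hoeffding's inequality, the median of $m$ independent runs of the test is within $\eps$ of $f(x)$ except with probability $\eps^2/200$. The estimator returns this median if the sample contains enough points, and $0$ otherwise.

In case (i) take $\mu$ to be the sampling measure. For a suitable $r=O(km)$, the sample has at least $km$ points except with probability $\eps^2/200$.

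In case (ii) take $\mu=\frac1k\sum_i\mu_i$. The sample coincides with a noiseless one except with probability $r\tau=\eps^2/100$. Give each point at location $j$, independently, the label $i$ with probability $\mu_i(j)/(k\mu(j))$. The label classes are independent samples of rate $r/k$ from $\mu_1,\ldots,\mu_k$. For a suitable $r=O(k\log(k/\eps))$, all of them have at least $m$ points except with probability $\eps^2/200$.

In both cases the mean square error is at most $1.02\eps^2$.
\end{proof}

The next lemma reduces uniform approximation to a statement about one input distribution at a time. It is enough that every distribution can be tilted by a key so that $f$ becomes almost constant.

\begin{lemma}[Duality]\label{lem:dual}
Let $\delta>0$, and let $\mathcal F$ be a set of pairs $(L,v)$, where $L$ is an affine form and $v\in[0,1]$. Suppose that for every probability measure $\nu$ on $\cube^n$ there is $(L,v)\in\mathcal F$ with
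\begin{equation}\label{eq:dual}
        \sum_x\nu(x)e^{L(x)}\bigl((v-f(x))^2-\delta^2\bigr)<0.
\end{equation}
Then $\norm{f-h}_\infty\leq\delta$ for a head $h$ whose key--value pairs belong to $\mathcal F$, up to additive constants in the keys.
\end{lemma}

\begin{proof}
Consider the convex hull, in $\R^{\cube^n}$, of the functions $e^{L}((v-f)^2-\delta^2)$ with $(L,v)\in\mathcal F$. If it were disjoint from the open negative orthant, a separating hyperplane would give a probability measure $\nu$ for which \eqref{eq:dual} always fails. Hence there are finitely many pairs $(L_a,v_a)\in\mathcal F$ and numbers $\pi_a>0$ such that
\[
        \sum_a\pi_ae^{L_a(x)}(v_a-f(x))^2<\delta^2\sum_a\pi_ae^{L_a(x)}
        \qquad\text{for all }x.
\]
By Jensen's inequality, the head with keys $L_a+\log\pi_a$ and values $v_a$ is within $\delta$ of $f$.
\end{proof}

Let $\nu$ be a nonzero nonnegative measure on $\cube^n$ and let $J>0$. The \emph{$J$-coupled pair} of $\nu$ is the random pair $(X,X')$ with
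\[
        \Pp(X=x,X'=x')\ \propto\ \nu(x)\nu(x')e^{-Jd_\mu(x,x')}.
\]
The two replicas have the same law, which in general is not proportional to $\nu$. The auxiliary variable in the next proof is a Poisson version of the Hubbard--Stratonovich and Edwards--Sokal constructions of statistical physics; see \cite{ES}. What we add is the observation that this variable, together with one replica, yields a noisy sample of the other.

\begin{lemma}[Two replicas]\label{lem:replica}
Let $r>0$, $\eta\in(0,1/2)$ and $J=r(1-2\eta)^2/\eta$. Let $(X,X')$ be the $J$-coupled pair of $\nu$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item There is a random variable $Y$ given which $X$ and $X'$ are independent and identically distributed.
\item If $N$ is an $\eta$-noisy sample of $X$ of rate $r$, then for every function $f$ and every estimator $g$,
\[
        \E\bigl(f(X)-f(X')\bigr)^2\leq2\,\E\bigl(g(N)-f(X)\bigr)^2.
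\]
\end{enumerate}
\end{lemma}

\begin{proof}
Given $(X,X')$, let $Y$ have law $\Poi(\frac r\eta p_X^\eta p_{X'}^\eta)$. The sum $\sum_bp_x^\eta(j,b)p_{x'}^\eta(j,b)$ equals $\eta^2+(1-\eta)^2$ if $x_j=x'_j$, and it is smaller by $(1-2\eta)^2$ otherwise. Therefore
\[
        \frac r\eta\sum_z\mu(z)p_x^\eta(z)p_{x'}^\eta(z)=\mathrm{const}-Jd_\mu(x,x').
\]
The exponential factor in the Poisson probabilities thus cancels the coupling, and
\[
        \Pp(X=x,X'=x'\mid Y)\ \propto\
        \Bigl(\nu(x)\prod_{z\in Y}p_x^\eta(z)\Bigr)
        \Bigl(\nu(x')\prod_{z\in Y}p_{x'}^\eta(z)\Bigr),
\]
where the products count multiplicity. This proves (i).

Form $N'$ by keeping each point $z$ of $Y$ with probability $\eta/p_X^\eta(z)\leq1$. Given $(X,X')$, the law of $N'$ is $\Poi(rp_{X'}^\eta)$. Hence $(X',N')$ has the same law as $(X,N)$. On the other hand, $N'$ was produced from $(X,Y)$ and fresh randomness. By (i), it follows that $g(N')$ is independent of $X'$ given $Y$. Consequently
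\[
        \E\bigl(g(N')-f(X')\bigr)^2
        \geq\E\Var\bigl(f(X')\mid Y\bigr)
        =\tfrac12\E\bigl(f(X)-f(X')\bigr)^2,
\]
where the equality uses (i) again.
\end{proof}

\begin{proposition}[Noisy holography implies attention]\label{prop:noisy-att}
Let $\eps,\eta\in(0,1/4]$, and let $f$ be $\eta$-noisy $(k,\eps)$-holographic with sampling measure $\mu$. There are $J=O(\eta^{-1}k\log(1/\eps))$ and a probability measure $\pi$ on $\cube^n$ such that
\[
        \abs{f(x)-\frac{\sum_{x'}\pi(x')f(x')e^{-Jd_\mu(x,x')}}{\sum_{x'}\pi(x')e^{-Jd_\mu(x,x')}}}\leq2\eps
        \qquad\text{for all }x.
\]
In particular, $f$ has the $(J,2\eps)$-attention property.
\end{proposition}

\begin{proof}
Take $r$ and $g$ from Lemma~\ref{lem:poisson}(i), and put $J=r(1-2\eta)^2/\eta$. For every probability measure $\nu$, Lemma~\ref{lem:replica} gives $\E(f(X)-f(X'))^2<4\eps^2$. In other words,
\[
        \sum_{x'}\nu(x')\sum_x\nu(x)e^{-Jd_\mu(x,x')}\bigl((f(x')-f(x))^2-4\eps^2\bigr)<0.
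\]
So the inner sum is negative for some $x'$. The function $-Jd_\mu(\cdot,x')$ is affine on the cube, with coefficients $\pm J\mu(j)$. Apply Lemma~\ref{lem:dual} to the pairs $(-Jd_\mu(\cdot,x'),f(x'))$, $x'\in\cube^n$.
\end{proof}

\section{From holography to attention}

The same argument, with Lemma~\ref{lem:poisson}(ii) and $\eta=\tau$, already gives weight $O(r^2/\eps^2)$ for every holographic function. To reach $r^{3/2}$ we must work at noise level about $r^{-1/2}$, where roughly $\sqrt r$ observations are corrupted. We first use part of the key to regularize the law of the input. We then show that, for a regular input, about $\sqrt r$ observations can be replaced by artificial ones without much effect on the test.

We write $I$ for mutual information, $\KL$ for relative entropy, and $d_H(P,Q)=\lVert\sqrt P-\sqrt Q\rVert_2$ for the Hellinger distance. We use the chain rule, the data processing inequality, and the standard bounds
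\begin{equation}\label{eq:standard}
\begin{gathered}
        \E_P\phi\leq\KL(P\|Q)+\log\E_Qe^\phi,
        \qquad
        d_H(P,Q)^2\leq\KL(P\|Q),\\
        \norm{\phi}_{L^2(Q)}\leq\norm{\phi}_{L^2(P)}+\norm{\phi}_\infty d_H(P,Q).
\end{gathered}
\end{equation}
By \emph{side information} about $X$ we mean a discrete random variable $U$, possibly on an extended probability space, that is conditionally independent of the observations under discussion given $X$.

Fix $\mu$ and $\tau\in(0,1/e]$, and put $\Lambda=\log(1/\tau)\geq1$. Let $Z$ denote one $\tau$-noisy observation of a random input $X$. We call $X$ \emph{$T$-regular} if
\[
        I(U;Z)\leq\frac1T I(U;X)\qquad\text{for all side information }U.
\]
This is a version of the entropic independence of \cite{AJKPV}. The idea of weakening correlations by conditioning or by linear tilts comes from the pinning lemma \cite{Montanari,RT} and from Eldan's decomposition \cite{Eldan,EM}. We need a single tilt that has bounded coefficients and is compatible with the coupling.

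\begin{lemma}[A regularizing tilt]\label{lem:tilt}
Let $\nu$ be a probability measure on $\cube^n$ and let $T,J>0$. There is an affine form $L$, with $j$th coefficient at most $T\Lambda\mu(j)$ in absolute value, such that $X$ is $T$-regular when $(X,X')$ is the $J$-coupled pair of $\nu e^L$.
\end{lemma}

\begin{proof}
Let $\mathcal Y$ be the compact convex set of functions $y:\Omega\to[\tau,1-\tau]$ with $y(j,0)+y(j,1)=1$ for all $j$. For $y\in\mathcal Y$ put
\[
        L_y(x)=T\sum_z\mu(z)p_x^\tau(z)\log y(z).
\]
The coefficient of $x_j$ is $T(1-2\tau)\mu(j)\log(y(j,1)/y(j,0))$, so it obeys the required bound. Take $L=L_y$, where $y$ maximizes
\[
        \sum_{x,x'}\nu(x)\nu(x')\exp\bigl(L_y(x)+L_y(x')-Jd_\mu(x,x')\bigr).
\]
Let $y'\in\mathcal Y$ and $\phi=L_{y'}-L_y$. Lemma~\ref{lem:replica}(i) applies to every $J>0$. Together with the maximality of $y$, it gives
\[
        \bigl(\E e^{\phi(X)}\bigr)^2
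        \leq\E\Bigl[\E\bigl(e^{\phi(X)}\mid Y\bigr)^2\Bigr]
        =\E e^{\phi(X)+\phi(X')}\leq1.
\]
Given side information $U$ and one of its values $u$, choose $y'=\E(p_X^\tau\mid U=u)$. Then $\law(Z\mid U=u)=\mu y'$, and the first bound in \eqref{eq:standard} yields
\[
        T\KL(\mu y'\|\mu y)=\E(\phi(X)\mid U=u)\leq\KL\bigl(\law(X\mid U=u)\,\big\|\,\law(X)\bigr).
\]
Averaged over $u$, the left side is at least $T\,I(U;Z)$, and the right side is $I(U;X)$.
\end{proof}

\begin{lemma}[Thinned samples of a regular input]\label{lem:thin}
Let $X$ be $T$-regular, let $y=\E p_X^\tau$, and let $r>0$ and $\theta:\Omega\to[0,1]$. Given $X$, let $N\sim\Poi(r\theta p_X^\tau)$. Put $t=\sum_z\mu(z)\theta(z)y(z)$. Then $I(X;N)\leq2rt\Lambda$, and all side information $U$ satisfies
\[
        I(U;N)+\KL\bigl(\law(N)\,\|\,\Poi(r\theta y)\bigr)
        \leq\frac rT\bigl(I(U;X)+2rt\Lambda\bigr).
\]
\end{lemma}

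\begin{proof}
Take conditionally independent $\tau$-noisy observations of $X$, and replace each observation $z$ by a symbol $*$ with probability $1-\theta(z)$. Call the results $Z_1,Z_2,\ldots$, and let $Q$ be their common unconditional law. We may obtain $N$ from $Z_1,\ldots,Z_M$ by discarding the stars, where $M$ is an independent Poisson variable with mean $r$. The same operation applied to independent draws from $Q$ produces $\Poi(r\theta y)$.

Write $t_x=\sum_z\mu(z)\theta(z)p_x^\tau(z)$, so that $\E t_X=t$. Since $p_x^\tau/y\leq1/\tau$, the information $\iota=I(X;Z_1)$ satisfies
\[
\begin{aligned}
        \iota&=\E\sum_z\mu(z)\theta(z)p_X^\tau(z)\log\frac{p_X^\tau(z)}{y(z)}
        +\E\Bigl[(1-t_X)\log\frac{1-t_X}{1-t}\Bigr]\\
        &\leq t\Lambda+(1-t)\log\frac1{1-t}\leq2t\Lambda,
\end{aligned}
\]
where terms of zero mass are omitted. Information about $X$ is subadditive over conditionally independent observations, so $I(X;N)\leq r\iota$.

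The tuple $(U,Z_1,\ldots,Z_{i-1})$ is side information for $Z_i$. For each fixed $m$, the chain rule and regularity therefore give
\[
        \E\KL\bigl(\law(Z_1,\ldots,Z_m\mid U)\,\|\,Q^m\bigr)
        =\sum_{i=1}^mI(U,Z_1,\ldots,Z_{i-1};Z_i)
        \leq\frac1T\Bigl(mI(U;X)+\binom m2\iota\Bigr).
\]
Average over $m=M$, using $\E M=r$ and $\E\binom M2=r^2/2$, and apply data processing. This bounds $\E\KL(\law(N\mid U)\|\Poi(r\theta y))$, which is the left side of the claimed inequality.
\end{proof}

We will split the sample into a small part $A$ and a large part, and we need the two to be nearly independent. Using the large part as side information in Lemma~\ref{lem:thin} would be wasteful, because most of what it reveals about $X$ is irrelevant to $A$. The following statement gains a further factor $\alpha$, up to logarithms, in the squared distance. It is proved in Section~\ref{sec:decoupling}.

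\begin{theorem}[Decoupling lemma]\label{thm:decouple}
Let $X$ take finitely many values, and let $A$ and $V$ be discrete and conditionally independent given $X$. Let $\alpha\in(0,1/2]$ and $\beta_A,\beta_V\geq0$. Suppose that $I(X;A)\leq\beta_A$ and that all side information $U$ satisfies
\[
        I(U;A)\leq\alpha\bigl(I(U;X)+\beta_A\bigr),
        \qquad
        I(U;V)\leq\alpha\bigl(I(U;X)+\beta_V\bigr).
\]
Then
\[
        d_H\bigl(\law(A,V),\law(A)\times\law(V)\bigr)
        \leq6\sqrt{\alpha\beta_A}+3\alpha\sqrt{\beta_V}\log(1/\alpha).
\]
\end{theorem}

\begin{proposition}[Holography implies attention]\label{prop:holo-att}
Let $\eps\in(0,1/4]$. Every $(k,\eps)$-holographic function has the $(K,2\eps)$-attention property with $K=O(\eps^{-2}k^{3/2}\log^6(k/\eps))$.
\end{proposition}

\begin{proof}
Take $\mu,r,\tau$ and $g$ from Lemma~\ref{lem:poisson}(ii), so that $\Lambda=\log(100r/\eps^2)$. For a small absolute constant $c\in(0,1)$ put
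\[
        \eta=\frac1{4\sqrt r},\qquad
        \alpha=\frac{c\eps^2}{\sqrt r\,\Lambda^3},\qquad
        T=\frac r\alpha,\qquad
        J=\frac{2r(1-2\eta)^2}{\eta}\leq8r^{3/2}.
\]
Let $\nu$ be any probability measure on $\cube^n$. Take $L$ and $(X,X')$ from Lemma~\ref{lem:tilt}, and put $y=\E p_X^\tau$. We will estimate $f(X)$ from an $\eta$-noisy sample of rate $2r$.

\smallskip
\emph{Splitting the sample.}
Let $\theta(z)=\min(1,2\eta/y(z))$. Given $X$, take independent multisets
\[
        A\sim\Poi(r\theta p_X^\tau),\qquad
        B\sim\Poi(r(1-\theta)p_X^\tau),\qquad
        A^*\sim\Poi(r\theta y).
\]
Then $A+B$ is a $\tau$-noisy sample of rate $r$, and $A^*$ is independent of $(X,B)$. Let $\hat f$ be $f$ rounded down to a multiple of $\eps/10$, and put $V=(\hat f(X),B)$.

We have $\sum_z\mu(z)\theta(z)y(z)\leq4\eta=r^{-1/2}$ and $\sum_z\mu(z)(1-\theta(z))y(z)\leq1$. The function $\hat f$ takes at most $e^\Lambda$ values, so $I(U;V)\leq I(U;B)+\Lambda$. Lemma~\ref{lem:thin}, applied to $\theta$ and to $1-\theta$, now verifies the hypotheses of Theorem~\ref{thm:decouple} with
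\[
        \beta_A=2\sqrt r\,\Lambda,\qquad\beta_V=2r\Lambda+\Lambda/\alpha.
\]
It also gives $d_H(\law(A),\law(A^*))^2\leq\alpha\beta_A$. Our parameters satisfy
\[
        \alpha\beta_A\leq2c\eps^2,\qquad
        \alpha^2\beta_V\leq3c\eps^2/\Lambda^2,\qquad
        \log(1/\alpha)\leq(4+\log(1/c))\Lambda.
\]
If $c$ is small enough, the triangle inequality yields
\[
        d_H\bigl(\law(A,V),\law(A^*,V)\bigr)
        \leq7\sqrt{\alpha\beta_A}+3\alpha\sqrt{\beta_V}\log(1/\alpha)\leq\eps/10.
\]
By the choice of $g$ and $\hat f$ we have $\lVert g(A+B)-\hat f(X)\rVert_2\leq1.11\eps$. The root mean square of this error over the internal randomness of $g$ is a function of $(A,V)$ with values in $[0,1]$. The last bound in \eqref{eq:standard} therefore gives $\lVert g(A^*+B)-\hat f(X)\rVert_2\leq1.21\eps$, and hence
\begin{equation}\label{eq:fake}
        \norm{g(A^*+B)-f(X)}_2\leq1.31\eps.
\end{equation}

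\smallskip
\emph{Simulating $A^*+B$.}
Start from an $\eta$-noisy sample of $X$ of rate $2r$. Keep each point $z$ with probability
\[
        \kappa(z)=\frac{(1-\theta(z))(1-2\tau)}{2(1-2\eta)}\leq1.
\]
Given $X$, the result has intensity $r\bigl(2\eta\kappa+(1-\theta)(p_X^\tau-\tau)\bigr)$. Add an independent Poisson multiset with intensity
\[
        r\bigl(\theta y+(1-\theta)\tau-2\eta\kappa\bigr).
\]
This intensity is nonnegative, because $\kappa=0$ where $\theta=1$, and $\theta y=2\eta$ elsewhere. The sum has intensity $r(\theta y+(1-\theta)p_X^\tau)$, which is that of $A^*+B$. Neither operation uses the value of $X$. By \eqref{eq:fake}, some estimator therefore recovers $f(X)$ from an $\eta$-noisy sample of rate $2r$ with mean square error at most $(1.31\eps)^2$.

\smallskip
\emph{Choosing the key.}
Lemma~\ref{lem:replica}, applied to the measure $\nu e^L$ and the rate $2r$, gives
\[
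        \E\bigl(f(X)-f(X')\bigr)^2\leq2(1.31\eps)^2<4\eps^2.
\]
As in Proposition~\ref{prop:noisy-att}, there is $x'$ such that \eqref{eq:dual} holds with $\delta=2\eps$, the key $L-Jd_\mu(\cdot,x')$ and the value $f(x')$. The $j$th coefficient of this key is at most $(T\Lambda+J)\mu(j)$ in absolute value, and this bound does not depend on $\nu$. Lemma~\ref{lem:dual} provides a head within $2\eps$ of $f$ whose weight is at most
\[
        T\Lambda+J=O(\eps^{-2}r^{3/2}\Lambda^4)=O\bigl(\eps^{-2}k^{3/2}\log^6(k/\eps)\bigr).\qedhere
\]
\end{proof}

\section{From attention to holography}

To estimate a head, we estimate all of its keys from one sample. No union bound over the keys is needed, because the error in the head is controlled by an average of the errors in the keys.

\begin{lemma}[Perturbing a softmax]\label{lem:perturb}
Let $(\pi_a)$ be a probability vector, and let $v_a\in[0,1]$ and $u_a>0$. Then
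\[
        \abs{\frac{\sum_a\pi_au_av_a}{\sum_a\pi_au_a}-\sum_a\pi_av_a}\leq\sum_a\pi_a\abs{u_a-1}.
\]
\end{lemma}

\begin{proof}
Call the quotient $v$, so that $\sum_a\pi_au_a(v_a-v)=0$. Then $\sum_a\pi_av_a-v=\sum_a\pi_a(1-u_a)(v_a-v)$, and $\abs{v_a-v}\leq1$.
\end{proof}

\begin{proposition}[Attention implies holography]\label{prop:att-holo}
Let $K\geq1$, $\eps\in(0,1/4]$ and $\eta\in[0,1/4]$. Every function with the $(K,\eps)$-attention property is $\eta$-noisy $(k,2\eps)$-holographic with $k=O(\eps^{-2}K^2\log(1/\eps))$.
\end{proposition}

\begin{proof}
Let $h$ be the approximating head, and choose $\mu$ with $\abs{w_{aj}}\leq K\mu(j)$. Put $m=\lceil144K^2/\eps^2\rceil$. From $m$ independent $\eta$-noisy observations $(S_i,b_i)$ of $x$ compute
\[
        \widehat L_a=c_a+\frac1m\sum_{i=1}^m\frac{w_{aS_i}}{\mu(S_i)}\cdot\frac{b_i-\eta}{1-2\eta},
        \qquad
        \widehat h=\frac{\sum_av_ae^{\widehat L_a}}{\sum_ae^{\widehat L_a}}.
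\]
The error $\Delta_a=\widehat L_a-L_a(x)$ has mean zero, and the $m$ summands lie in $[-3K/2,3K/2]$. Hoeffding's lemma and Jensen's inequality give
\[
        \E(e^{\Delta_a}-1)^2=\E e^{2\Delta_a}-2\E e^{\Delta_a}+1
        \leq e^{9K^2/(2m)}-1\leq\frac{9K^2}m\leq\frac{\eps^2}{16}.
\]
Apply Lemma~\ref{lem:perturb} with $\pi_a\propto e^{L_a(x)}$ and $u_a=e^{\Delta_a}$. We get $\E|\widehat h-h(x)|\leq\eps/4$, so $|\widehat h-h(x)|\leq\eps$ with probability at least $3/4$. The median of $O(\log(1/\eps))$ independent copies of $\widehat h$ is within $2\eps$ of $f(x)$ with probability at least $1-\eps$. It is a deterministic function of the observed locations and bits.
\end{proof}

We also record that the weight controls the number of keys. The proof is Maurey's sampling argument, familiar in this context from \cite{Barron}.

\begin{proposition}[The number of keys]\label{prop:keys}
For every $\delta>0$, a head of weight at most $K$ is uniformly within $\delta$ of a head of weight at most $K$ with $M=\lceil4e^{4K}/\delta^2\rceil$ keys.
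\end{proposition}

\begin{proof}
Shift the biases so that $\sum_ae^{c_a}=1$, and regard $a$ as random with these probabilities. Then $h=P/Q$, where $P(x)=\E v_ae^{\langle w_a,x\rangle}$ and $Q(x)=\E e^{\langle w_a,x\rangle}\geq e^{-K}$. Let $\widehat P$ and $\widehat Q$ be the corresponding averages over $M$ independent indices. On the cube,
\[
        e^{\langle w_a,x\rangle}=\sum_{S\subseteq[n]}\prod_{j\in S}(e^{w_{aj}}-1)x_j.
\]
The coefficient at $S$ is at most $b_S=\prod_{j\in S}(e^{W_j}-1)$ in absolute value, and $\sum_Sb_S\leq e^K$. The coefficients of $\widehat P$ and $\widehat Q$ at $S$ have standard deviation at most $b_S/\sqrt M$. Some outcome therefore satisfies
\[
        \lVert\widehat P-P\rVert_\infty+\lVert\widehat Q-Q\rVert_\infty\leq2e^K/\sqrt M.
\]
For the head $\widehat h=\widehat P/\widehat Q$ we have $\widehat h-h=\bigl(\widehat P-P-\widehat h(\widehat Q-Q)\bigr)/Q$, which is at most $2e^{2K}/\sqrt M\leq\delta$ in absolute value.
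\end{proof}

\section{Decoupling in detail}\label{sec:decoupling}

We now prove the decoupling lemma. As in Tao's information-theoretic treatment of the regularity lemma \cite{Tao}, we choose side information that explains as much of $V$ as possible at a given price. Here we do this at a geometric sequence of prices and compare consecutive choices. Every mutual information below is bounded by the entropy of $X$, and so is finite.

\begin{proof}[Proof of Theorem~\ref{thm:decouple}]
Let $m\geq0$ be the largest integer with $2^m\alpha\leq1/2$, and fix $\zeta>0$. Let $U_0$ be constant. For $i=1,\ldots,m$ consider
\[
        \Psi_i(U)=I(U;V)-2^{-i}I(U;X),
\]
where $U$ ranges over side information that determines $U_{i-1}$. Choose $U_i$ in this class so that $\Psi_i(U_i)$ is within $\zeta$ of the supremum and $\Psi_i(U_i)\geq\Psi_i(U_{i-1})$. Finally put $U_{m+1}=(U_m,X)$.

Whenever $(U_i,R)$ is side information, near-maximality gives
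\begin{equation}\label{eq:contract}
        I(R;V\mid U_i)\leq2^{-i}I(R;X\mid U_i)+\zeta\qquad(0\leq i\leq m).
\end{equation}
For $i=0$ this is the data processing inequality. The second requirement on $U_i$ says that
\[
        I(U_i;X)-I(U_{i-1};X)\leq2^i\bigl(I(U_i;V)-I(U_{i-1};V)\bigr).
\]
The increments on the right are nonnegative. Summing and using the hypothesis on $V$, we obtain
\[
        I(U_i;X)\leq2^iI(U_i;V)\leq2^i\alpha\bigl(I(U_i;X)+\beta_V\bigr).
\]
Since $2^i\alpha\leq1/2$, it follows that $I(U_i;X)\leq2^{i+1}\alpha\beta_V$. The hypothesis on $A$ then gives
\begin{equation}\label{eq:cheap}
        I(U_i;A)\leq2^{i+1}\alpha^2\beta_V+\alpha\beta_A\qquad(1\leq i\leq m).
\end{equation}
At the last level we have $I(U_{m+1};A)=I(X;A)\leq\beta_A$.

For $0\leq i\leq m+1$, draw $A_i$ from $\law(A\mid U_i)$ using fresh randomness, and let $P_i=\law(A_i,V)$. Then $P_0=\law(A)\times\law(V)$ and $P_{m+1}=\law(A,V)$.

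Fix $i\leq m$. Given $U_i$, the variables $A_i$ and $A_{i+1}$ have the same law, and $A_i$ is independent of $V$. Hence
\[
        \KL(P_{i+1}\|P_i)
        \leq\KL\bigl(\law(U_i,A_{i+1},V)\,\|\,\law(U_i,A_i,V)\bigr)
        =I(A_{i+1};V\mid U_i).
\]
The pair $(U_i,A_{i+1})$ is side information, and $A_{i+1}$ depends on $(X,U_i)$ only through $U_{i+1}$. By \eqref{eq:contract} and data processing,
\[
        d_H(P_{i+1},P_i)^2\leq2^{-i}I(A_{i+1};X\mid U_i)+\zeta\leq2^{-i}I(U_{i+1};A)+\zeta.
\]
For $i<m$ this is at most $4\alpha^2\beta_V+2^{-i}\alpha\beta_A+\zeta$, by \eqref{eq:cheap}. For $i=m$ it is at most $4\alpha\beta_A+\zeta$, because $2^{-m}<4\alpha$. Add the distances and let $\zeta\to0$ to get
\[
        d_H(P_{m+1},P_0)\leq2m\alpha\sqrt{\beta_V}+\Bigl(2+\sum_{i\geq0}2^{-i/2}\Bigr)\sqrt{\alpha\beta_A}.
\]
The bracket is less than $6$, and $2m\leq3\log(1/\alpha)$.
\end{proof}

\section{Lower bounds for the weight}

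Both remaining lower bounds use two random inputs that a small sample tells apart, although every key is almost the same constant on both.

\begin{lemma}[Fooling a head]\label{lem:fool}
Let $h$ be a head and let $X^0,X^1$ be random inputs. Suppose that for each key $L_a$ there is a number $m_a$ with
\[
        \E\bigl|e^{L_a(X^i)-m_a}-1\bigr|\leq\delta\qquad(i=0,1).
\]
Then $\abs{\E h(X^1)-\E h(X^0)}\leq2\delta$. Consequently, every $f$ satisfies
\[
        \norm{f-h}_\infty\geq\tfrac12\bigl(\E f(X^1)-\E f(X^0)\bigr)-\delta.
\]
\end{lemma}

\begin{proof}
Take $\pi_a\propto e^{m_a}$. By Lemma~\ref{lem:perturb}, both $\E h(X^0)$ and $\E h(X^1)$ are within $\delta$ of $\sum_a\pi_av_a$.
\end{proof}

\begin{proposition}[Linear weight is necessary]\label{prop:fourier}
For large $d$, the function $f$ of Example~\ref{ex:fourier} does not have the $(d/2,1/3)$-attention property.
\end{proposition}

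\begin{proof}
Let $h$ have weight at most $d/2$. The set $H=\{j:W_j>50d/n\}$ has at most $n/100$ elements. Let $X^0$ and $X^1$ vanish on $H$. Outside $H$, let $X^0$ have independent uniform bits, and let $X^1_j=\xi\cdot j+b$, where $(\xi,b)\in\F_2^d\times\F_2$ is uniform. Changing the bits in $H$ changes $f$ by at most $0.02$. Hence $f(X^1)\geq0.98$, while Hoeffding's inequality and a union bound give $\E f(X^0)\leq0.02+o(1)$.

In both inputs the bits outside $H$ are uniform and pairwise independent. Each key $L_a$ thus has the same mean $m_a$ on both. The difference $\Delta=L_a(X^i)-m_a$ satisfies $\abs\Delta\leq d/4$ and $\E\Delta^2\leq\frac14\sum_{j\notin H}W_j^2\leq9d^2/n$. Therefore
\[
        \E\abs{e^\Delta-1}\leq e^{d/4}\cdot3d\cdot2^{-d/2}=o(1),
\]
and Lemma~\ref{lem:fool} gives $\norm{f-h}_\infty\geq0.48-o(1)$.
\end{proof}

Together with Example~\ref{ex:fourier}, this proves Theorem~\ref{thm:lower}(b). By Theorem~\ref{thm:main}(b), a superlinear lower bound requires a test that is sensitive to noise. We use a test that looks for collinear pairs in a sparse set. The underlying point--line configuration is that of Wenger \cite{Wenger}.

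\begin{proposition}[Superlinear weight is necessary]\label{prop:lines}
There is an absolute constant $\gamma>0$ with the following property. For every large prime $q$ there is a function $f$ that is $(k,\eps)$-holographic with $k=O(\eps^{-2}\log(1/\eps)\,q^{3/2})$ for all $\eps\in(0,1/4]$, but does not have the $(\gamma^2q^2,1/3)$-attention property.
\end{proposition}

\begin{proof}
We fix the small constant $\gamma$ at the end. Until then, implied constants do not depend on $\gamma$, and $o(1)$ refers to $q\to\infty$ with $\gamma$ fixed.

Index the coordinates by $\F_q^3$. By a \emph{line} we mean a set $u+\F_q\cdot(1,s,s^2)$ with $u\in\F_q^3$ and $s\in\F_q$. Two distinct points on a common line are \emph{adjacent}. Each point is adjacent to $q(q-1)$ others.

For $w:\F_q^3\to\R$, write $\bar w$ for its average and $w(\ell)=\sum_{u\in\ell}w(u)$. For a uniformly random line $\ell$ we have $\E w(\ell)=q\bar w$. Parseval's identity, with Fourier coefficients normalized as averages, gives
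\begin{equation}\label{eq:linevar}
        \Var w(\ell)=q^2\sum_{\xi\neq0}\abs{\widehat w(\xi)}^2\,
        \Pp_s\bigl(\xi_1+\xi_2s+\xi_3s^2=0\bigr)\leq2q\norm w_\infty^2,
\end{equation}
because a nonzero polynomial of degree at most two has at most two roots.

Put $k_0=\lceil\gamma^{-3/4}q^{3/2}\rceil$. Let $f(x)$ be the probability that $k_0$ independent uniform points include two adjacent points at which $x$ equals $1$. Averaging $O(\eps^{-2}\log(1/\eps))$ repetitions of this experiment gives the required holographic test.

Let $h$ have weight at most $\gamma^2q^2$. The set $H=\{j:W_j>\gamma/q\}$ has at most $\gamma q^3$ elements. Put $t=\lfloor\gamma q\rfloor$. Choose independent uniform lines $\ell_1,\ldots,\ell_t$ and independent uniform points $u_1,\ldots,u_{tq}$. Let $X^1$ and $X^0$ be the indicator functions of
\[
        (\ell_1\cup\cdots\cup\ell_t)\setminus H
        \qquad\text{and}\qquad
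        \{u_1,\ldots,u_{tq}\}\setminus H,
\]
respectively.

\smallskip
\emph{The function separates the inputs.}
Two uniform points are adjacent with probability at most $1/q$. Two given distinct points both lie in the support of $X^0$ with probability at most $(tq/q^3)^2\leq\gamma^2/q^2$. Hence
\[
        \E f(X^0)\leq k_0^2\gamma^2/q^3=\sqrt\gamma+o(1).
\]

The sets $\ell_i'=\ell_i\setminus(H\cup\ell_1\cup\cdots\cup\ell_{i-1})$ are disjoint subsets of the support of $X^1$. A given point lies on $\ell_i$ with probability $q^{-2}$, so $\E\abs{\ell_i\setminus\ell_i'}\leq2\gamma q$. Two applications of Markov's inequality show that, with probability at least $1-8\gamma$, at least $t/2$ of the sets $\ell_i'$ have at least $q/2$ points. Fix such an outcome.

Replace the $k_0$ sample points by a Poisson number of points with mean $k_0/2$. This raises the success probability by at most $o(1)$. Each point of $\F_q^3$ is now hit independently with probability $p=(\frac12+o(1))\gamma^{-3/4}q^{-3/2}$. A set of at least $q/2$ points is hit in two distinct places with probability at least
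\[
        (1-o(1))\frac{q^2p^2}8=(1-o(1))\frac{\gamma^{-3/2}}{32q}.
\]
These events are independent for disjoint sets. It follows that
\[
        \E f(X^1)\geq1-8\gamma-\exp\bigl(-\gamma^{-1/2}/64\bigr)-o(1).
\]

\smallskip
\emph{The keys do not separate the inputs.}
We claim that if $w$ vanishes on $H$ and $\norm w_\infty\leq2\gamma/q$, then
\begin{equation}\label{eq:laplace}
        \log\E e^{\langle w,X^i\rangle}=tq\bar w+O(\gamma^3)\qquad(i=0,1).
\end{equation}
Expose the lines, or the points, one at a time. Let $G$ be the union of those already exposed, and let $w'$ be $w$ with its values on $G$ set to zero. Since $\abs G\leq\gamma q^2$, the average of $w'$ is $\bar w+O(\gamma^2/q^2)$. We use the estimate $\log\E e^D=\E D+O(\Var D)$, valid when $\abs D\leq1$.

A new line $\ell$ adds $w'(\ell)$ to $\langle w,X^1\rangle$, and $\abs{w'(\ell)}\leq2\gamma$. By \eqref{eq:linevar}, conditionally on any past,
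\[
        \log\E e^{w'(\ell)}=q\bar w+O(\gamma^2/q).
\]
A new point $u$ adds $w'(u)$ to $\langle w,X^0\rangle$, and conditionally on any past,
\[
        \log\E e^{w'(u)}=\bar w+O(\gamma^2/q^2).
\]
Iterating over the $t$ lines, or the $tq$ points, proves \eqref{eq:laplace}.

Given a key $L_a$, let $w$ be its coefficient vector with the entries in $H$ set to zero. Then $L_a(X^i)=c_a+\langle w,X^i\rangle$ and $\norm w_\infty\leq\gamma/q$. Put $m_a=c_a+tq\bar w$. Applying \eqref{eq:laplace} to $w$ and to $2w$ gives
\[
        \E\bigl(e^{L_a(X^i)-m_a}-1\bigr)^2=O(\gamma^3)\qquad(i=0,1).
\]
Lemma~\ref{lem:fool} now yields $\norm{f-h}_\infty\geq\frac12-O(\sqrt\gamma)-o(1)$. This exceeds $1/3$ when $\gamma$ is small and $q$ is large.
\end{proof}

Given $\eps$ and a large $k$, Bertrand's postulate provides a prime $q$ of order $k^{2/3}$, with constants depending on $\eps$, for which this function is $(k,\eps)$-holographic. This proves Theorem~\ref{thm:lower}(a).

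\end{document}
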